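# Limits of Pre-smoothing for Estimating Dissimilarities Among Noisy Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the squared distances among $N$ curves, each observed at $n$ points with Gaussian noise of known covariance, can be estimated by the squared distances among smoothed curves. The smoother may be nonlinear and may pool all the curves. For unrestricted signals, we show that no method that smooths one curve at a time dominates the observed dissimilarities, whatever the value of $n$. Under white noise, a pooled method can lower the risk for every pair by a fixed margin if and only if $N\le n+1$.

Our main result concerns signals in a known ellipsoid and white noise with a common variance. For every ellipsoid and every $N\ge3$ we find, up to universal constants, the minimax amount by which the root mean squared error of a smoothed dissimilarity exceeds the information bound. As $N$ grows, this amount rises from the rate for estimating a quadratic functional to the rate for estimating a whole curve. Among curve-by-curve methods we also find the asymptotically exact constant, and a linear smoother that attains it.

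KEY WORDS: Admissibility; Distance methods; Euclidean distance matrix; Functional data; Minimax estimation; Quadratic functional; Stein estimation.

## 1 Introduction

Many methods of cluster analysis, multidimensional scaling and statistical matching see a data set only through its dissimilarities. When the data are noisy curves, it is customary to smooth them first and then measure distances among the smooths. Hitchcock, Casella and Booth (2006), hereafter HCB, asked whether this gives better estimates of the true dissimilarities. For independent normal errors they found a James-Stein estimator whose risk is below that of the observed dissimilarity by a fixed margin, whatever the signal curves.

Their estimator shrinks the difference of two curves, separately for each pair. A small example shows that this is not the same as smoothing the curves. A difference $v$ orthogonal to the smoothing basis is multiplied by $1-a/\|v\|^2$. Take $a=20$, $\|v\|=5$ and three observed curves $-v,0,v$. The estimated distances are 1, 1 and 8, and no three curves lie at these distances from one another. So the question remains of what can be achieved when the estimates are distances among actual curves.

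Work on pre-smoothing has mostly treated particular smoothers. Hitchcock, Booth and Casella (2007) studied their effect on clustering, Hall and Van Keilegom (2007) on two-sample tests, and Carroll, Delaigle and Hall (2013) on classification. Zhang, Wahba and Yuan (2016) and Li, Kluger and Landa (2025) correct noisy distance matrices when the underlying geometry has low dimension.

A single dissimilarity is a quadratic functional, whose optimal estimation is well understood (Donoho and Nussbaum 1990; Laurent and Massart 2000). Goldstein and Messer (1992) showed that plugging in an undersmoothed curve can attain optimal rates for such functionals. Closest to our question is the work of Bickel and Ritov (2003), who asked when one estimated curve can be plugged efficiently into every member of a fixed family of functionals. In our problem the functionals are supplied by the other curves, which are unknown and which the smoother is free to move. We know of no earlier lower bound that separates all pre-smoothers from unrestricted estimators of dissimilarities.

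Our main result, Theorem 3, gives such a bound and a method that attains it. Suppose the noise is white with unit variance and the $N\ge3$ signals lie in a known ellipsoid with semi-axes $b_1\ge\dots\ge b_n$. Then the minimax excess of root mean squared error over the information bound is, up to universal multiplicative and additive constants,

$$\max_{k\le n}\ \min\Big\{k,\ b_k^2,\ \sqrt{k\log N}+b_k\sqrt{\log_+(N/k)}\Big\}.$$

This is the error for a single pair. It depends on $N$ only because all the estimates must fit into one Euclidean configuration. For Sobolev classes of order above $1/2$, the loss is a power of $n$ even when $N=n$.

Section 2 sets out the model. Section 3 treats unrestricted signals and determines when a guarantee like that of HCB is possible. Section 4 contains the main theorem and an analogue for dissimilarities of the exact constant of Pinsker (1980). Section 5 works out the Sobolev case and Section 6 discusses the scope of the results. The longer lower-bound arguments are in the appendices.

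## 2 Pre-smoothers and Their Dissimilarities

We observe independent vectors in $\mathbb R^n$,

$$y_i=\mu_i+\epsilon_i,\qquad \epsilon_i\sim N(0,\Sigma_i),\qquad i=1,\dots,N,\tag{1}$$

where each $\Sigma_i$ is known and positive definite. The discrete noise model of HCB has $\Sigma_i=\sigma_i^2I$, and their functional noise model has Ornstein-Uhlenbeck covariances. The true and observed dissimilarities are

$$d_{ij}=\|\mu_i-\mu_j\|^2,\qquad \hat d_{ij}=\|y_i-y_j\|^2 .$$

Multiplying by the grid spacing turns these into approximate squared $L_2$ distances. We omit that factor until Section 5.

A *pre-smoother* is a measurable rule that maps $(y_1,\dots,y_N,U)$ to points $x_1,\dots,x_N$ of a separable Hilbert space, where $U$ is an independent auxiliary variable. Its dissimilarities are

$$\tilde d_{ij}=\|x_i-x_j\|^2 .$$

The definition covers splines, wavelet thresholding, functional principal components and learned embeddings. A pre-smoother is *curve-by-curve* if $x_i=f_i(y_i,U)$. This allows a bandwidth chosen from each curve, or a smoother trained on separate data. We call a general pre-smoother *pooled*.

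The risk of an estimator is $R(\tilde d_{ij})=E(\tilde d_{ij}-d_{ij})^2$. With $\theta=\mu_i-\mu_j$ and $e=\epsilon_i-\epsilon_j$, we have $\hat d_{ij}-d_{ij}=2\theta'e+\|e\|^2$, so

$$R(\hat d_{ij})=4\theta'(\Sigma_i+\Sigma_j)\theta+E\|e\|^4 .\tag{2}$$

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 3 Case I: Unrestricted Signal Curves

Both impossibility results in this section use the fact that a very distant pair of curves poses a one-dimensional problem, in which there is no Stein effect.

**Lemma 1** *Let $Y\sim N(\beta,V)$ with $V$ positive definite, and let $v\ne0$. If the statistics $T_L=T_L(Y,U)$ satisfy $\limsup_{L\to\infty}E_\beta(T_L-v'\beta)^2\le v'Vv$ for every $\beta$, then $E_0(T_L-v'Y)^2\to0$.*

**Proof of Lemma 1:** Scale so that $v'Vv=1$. On the line $\beta=tVv$, the statistic $X=v'Y\sim N(t,1)$ is sufficient. The sequence $T_L$ is eventually bounded in $L_2(P_0)$. Let $T$ be its weak limit along a subsequence. By Mazur's lemma, $T$ is an almost sure limit of convex combinations of later and later terms. The laws $P_t$ are equivalent, so convexity and Fatou's lemma give $E_t(T-t)^2\le1$ for all $t$.

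If $T\neq X$ with positive probability, then $(T+X)/2$ has risk below 1 for every $t$, and so does its conditional expectation given $X$. This contradicts the admissibility of $X$ (Lehmann and Casella 1998, sec. 5.2). Hence $T_L\to X$ weakly, and $\limsup E_0(T_L-X)^2\le1-2+1=0$. $\square$

### 3.1 Smoothing One Curve at a Time

**Theorem 1** *In model (1), suppose a curve-by-curve pre-smoother satisfies $R(\tilde d_{12})\le R(\hat d_{12})$ for all $\mu_1,\mu_2\in\mathbb R^n$. Then $\tilde d_{12}=\hat d_{12}$ almost surely.*

**Proof of Theorem 1:** Write $\rho(y,z)=\|f_1(y,U)-f_2(z,U)\|$ and let $Y_i\sim N(\beta_i,\Sigma_i)$ be independent. Fix a unit vector $u$ and $(p,q)\in\{(1,0),(0,1),(1,1)\}$. Put $\ell=(p+q)L$ and

$$T_L=\{\rho^2(Y_1+pLu,\,Y_2-qLu)-\ell^2\}/(2\ell).$$

For the shifted signals, $(d_{12}-\ell^2)/(2\ell)\to u'(\beta_1-\beta_2)$. By (2), $R(\hat d_{12})/(4\ell^2)\to u'(\Sigma_1+\Sigma_2)u$. So Lemma 1 applies, and at $\beta_1=\beta_2=0$ it gives

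$$\rho(Y_1+pLu,\,Y_2-qLu)-\ell\to u'(Y_1-Y_2)\quad\text{in probability.}$$

Let $(Y_1^*,Y_2^*)$ be an independent copy of $(Y_1,Y_2)$. By the triangle inequality,

$$\rho(Y_1^*+Lu,Y_2^*-Lu)\le\rho(Y_1^*+Lu,Y_2)+\rho(Y_1,Y_2)+\rho(Y_1,Y_2^*-Lu).$$

Subtracting $2L$ and passing to the limit leaves $\rho(Y_1,Y_2)\ge u'(Y_2-Y_1)$ almost surely. Letting $u$ range over a countable dense set gives $\tilde d_{12}\ge\hat d_{12}$. At $\mu_1=\mu_2=0$ the hypothesis reads $E\tilde d_{12}^{\,2}\le E\hat d_{12}^{\,2}$, which forces equality. Null sets do not depend on the signals. $\square$

The proof applies equally when the $f_i$ take values in any metric space.

### 3.2 Extension to Pooled Smoothing

Say that a pre-smoother gives a *uniform improvement* if, for some $\delta>0$,

$$R(\tilde d_{ij})\le R(\hat d_{ij})-\delta\quad\text{for all } i\ne j \text{ and all } \mu_1,\dots,\mu_N\in\mathbb R^n.$$

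This is the form of guarantee that HCB's proof provides for their pairwise estimator.

**Theorem 2** *(a) If $N\ge n+2$, no pre-smoother gives a uniform improvement in model (1).*

*(b) If $2\le N\le n+1$ and $\Sigma_i=\sigma_i^2I$ for each $i$, some pre-smoother gives a uniform improvement.*

**Proof of Theorem 2:** (a) Suppose one exists. Let $u_1,\dots,u_n$ be an orthonormal basis and let $Y_i\sim N(\beta_i,\Sigma_i)$ be independent. Apply the pre-smoother to $y_{2+l}=Y_{2+l}+Lu_l$ for $1\le l\le n$, with $y_i=Y_i$ for the other curves. As in Theorem 1, Lemma 1 shows that when every $\beta_i=0$,

$$(L^2-\tilde d_{i,2+l})/(2L)\to u_l'(Y_i-Y_{2+l})\quad\text{in probability},\qquad i=1,2.$$

Put $w_l=(x_{2+l}-x_2)/L$. Since $E\tilde d_{12}^{\,2}$ is bounded,

$$\langle x_1-x_2,w_l\rangle=(\tilde d_{12}+\tilde d_{2,2+l}-\tilde d_{1,2+l})/(2L)\to u_l'(Y_1-Y_2).$$

Every $\tilde d_{ij}-d_{ij}$ is $O_P(L)$ by (2), so the Gram matrix $G$ of the $w_l$ tends to $I$ in probability. Therefore

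$$\tilde d_{12}\ge\sum_l\langle x_1-x_2,w_l\rangle^2/\lambda_{\max}(G)\to\|Y_1-Y_2\|^2=\hat d_{12}.$$

Here $d_{12}=0$, so Fatou's lemma gives $\liminf R(\tilde d_{12})\ge R(\hat d_{12})$, a contradiction.

(b) The centered data matrix almost surely has $N-1$ nonzero squared singular values. The smallest is

$$\kappa=\min\Big\{\big\|\textstyle\sum_l a_ly_l\big\|^2:\ \sum_l a_l=0,\ \sum_l a_l^2=1\Big\}.$$

Fix $\eta>0$, put $\phi=\min(1,\kappa/\eta)$, and reduce each of these squared singular values by $\eta\phi$. The rows of the resulting matrix have $\tilde d_{ij}=\hat d_{ij}-2\eta\phi$. (Zhang et al. 2016 also shrink all squared distances by a common amount.)

If $\kappa\le\eta$, some $y_l$ is within $\sqrt{N\eta}$ of the affine hull of the others. That hull has dimension at most $n-1$. Hence, for all signals,

$$P(\kappa\le\eta)\le p:=\sqrt{N\eta}\,\sum_l\sigma_l^{-1}.$$

Fix a pair and write $\hat\theta=y_i-y_j$ and $\sigma^2=\sigma_i^2+\sigma_j^2$, so that $\hat d_{ij}-d_{ij}=2\hat\theta'e-\|e\|^2$. The function $\phi$ is Lipschitz, and the identity of Stein (1981) gives

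$$E[\phi\,\hat\theta'e]=n\sigma^2E\phi+E\dot\phi .$$

Here $\dot\phi$ is the derivative at $t=0$ when $y_i$ moves to $y_i+t\sigma_i^2\hat\theta$ and $y_j$ moves to $y_j-t\sigma_j^2\hat\theta$.

A contrast of the moved data with unit coefficient vector is a contrast of the original data whose coefficient vector has norm at least $1-\sqrt2\,t\sigma^2$, for $t>0$. So $\dot\phi\ge-3\sigma^2$ almost everywhere, and $\dot\phi=0$ when $\kappa>\eta$. If $p\le1/16$, it follows that

$$E[\phi(\hat d_{ij}-d_{ij})]\ge\sigma^2\{2n(1-p)-6p-n\}\ge n\sigma^2/2.$$

The risk difference is then at most $4\eta^2-2\eta n\sigma^2$. For small $\eta$ this is negative for every pair, and it is free of the signals. $\square$

## 4 Case II: Signal Curves in a Smoothness Class

Now let the noise be white with a known common variance, scaled so that $\Sigma_i=I$. We take coordinates in a fixed orthonormal basis and assume that each signal lies in the known ellipsoid

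$$\Theta=\Big\{z\in\mathbb R^n:\ \sum_{k}z_k^2/b_k^2\le1\Big\},\qquad \infty\ge b_1\ge\dots\ge b_n>0 .\tag{3}$$

Any bound on a quadratic roughness penalty has this form. Set $b_{n+1}=0$.

The information bound for the variance of an unbiased estimator of $d_{ij}$ is $8d_{ij}$. We define the *excess error* of an estimator as the least $\Delta\ge0$ such that

$$R(\tilde d_{ij})^{1/2}\le\sqrt{8d_{ij}}+\Delta\quad\text{for all } i\neq j\text{ and all }\mu_1,\dots,\mu_N\in\Theta.\tag{4}$$

Thus $\Delta$ measures the resolution of the method: a dissimilarity much larger than $\Delta+1$ is estimated with small relative error.

Let $\Delta_N$ be the infimum of the excess error over all pre-smoothers. It is nondecreasing in $N$, since a method for $N$ curves can be applied to fewer by adding simulated curves with zero signal.

As a benchmark, consider the classical estimator

$$\check d_{ij}=\sum_{k\le M}(y_{ik}-y_{jk})^2-2M,\tag{5}$$

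which does not come from a pre-smoother. Its bias is at most $4b_{M+1}^2$ in absolute value and its variance is at most $8d_{ij}+8M$. For every $N$, its excess error is therefore at most

$$4b_{M+1}^2+\sqrt{8M}.\tag{6}$$

### 4.1 The Minimax Error for Any Number of Curves

With $\log_+x=\max(\log x,0)$ and $\infty\cdot0=0$, define

$$\psi_N=\max_{1\le k\le n}\min\Big\{k,\ b_k^2,\ \sqrt{k\log N}+b_k\sqrt{\log_+(N/k)}\Big\}.\tag{7}$$

**Theorem 3** *Let $\Sigma_i=I$. There are universal constants $c,C>0$ such that, for every $n$, every ellipsoid (3) and every $N\ge3$,*

$$c\,\psi_N-C\le\Delta_N\le C(\psi_N+1).$$

The lower bound combines two lemmas, proved in Appendix A under the same assumptions. The first uses only the triangle inequality. The second uses the Euclidean structure.

**Lemma 2** *For every $k\le n$, $\ \Delta_N\ge c\min\{k,b_k^2,\sqrt{k\log N}\}-C$.*

**Lemma 3** *Let $k\le n$ and let $B\le b_k$ be finite. If $300\le h\le B/2$, $\ 25h^2\le k$ and $ke^{h^2}\le N-2$, then $\Delta_N\ge\min(k,hB)/25$.*

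The upper bound uses three published inequalities, in which $Z$ is a standard normal vector and $u>0$.

- For any vectors $v_l$, $\ P(|v_l'Z|\le u\text{ for all }l)\ge\prod_lP(|v_l'Z|\le u)$ (Šidák 1967).
- If $g$ is 1-Lipschitz, each tail of $g(Z)-Eg(Z)$ beyond $u$ has probability at most $e^{-u^2/2}$ (Boucheron, Lugosi and Massart 2013, Theorem 5.6).
- $P(|\chi^2_M-M|>2\sqrt{Mu}+2u)\le2e^{-u}$ (Laurent and Massart 2000, Lemma 1).

The use of Šidák's inequality to obtain $\log(N/k)$ in place of $\log N$ follows Gluskin (1989).

**Proof of Theorem 3:** *Lower bound.* In view of Lemma 2, it is enough to show $\Delta_N\ge c\,\omega-C$ for each $k\le n$ with $k<N$, where

$$\omega=\min\{k,\ b_k^2,\ b_k\sqrt{\log(N/k)}\}.$$

We may assume that $\omega$ exceeds a large universal constant. Put

$$k'=\lfloor ke^{-300^2}/3\rfloor,\qquad B=\min(b_k,k),\qquad h^2=\min\{B^2/4,\ k'/25,\ 300^2+\log(N/k)\}.$$

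Then $h\ge300$, $B\le b_{k'}$ and $k'e^{h^2}\le N/3\le N-2$. So Lemma 3 applies with $k'$ in place of $k$. Each of $k$, $B^2$, $B\sqrt k$ and $B\sqrt{1+\log(N/k)}$ is at least $\omega$. Hence $\min(k',hB)\ge c\,\omega$.

*Upper bound.* Let $k=\lfloor\psi_N\rfloor+1$, and let $M$ be the number of indices $l$ with $b_l^2>\psi_N$. Then $b_{M+1}^2\le k$.

If $M\le k$, project each curve onto the first $M$ coordinates. This gives $\tilde d_{ij}=\check d_{ij}+2M$, whose excess error is at most $Ck$ by (6).

Suppose $M>k$. At the indices $k$ and $M$, the first two entries of the minimum in (7) exceed $\psi_N$, so the third does not. Hence

$$\sqrt{M\log N}\le k,\qquad b_k\sqrt{\log_+(N/k)}\le k,\qquad\log N\le k,\tag{8}$$

where the last inequality follows from the first. Let

$$\Gamma=\inf_{x_1,\dots,x_N}\ \max_{i<j}\big|\,\|x_i-x_j\|^2-\check d_{ij}\big|.\tag{9}$$

Our pre-smoother is a configuration that comes within 1 of this infimum. It can be chosen measurably from a countable dense set. By (6) and (8), its excess error is at most $Ck+(E\Gamma^2)^{1/2}$.

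To bound $\Gamma$ we exhibit a good configuration, which may depend on the unknown signals. From here on, all vectors are truncated to their first $M$ coordinates. Define the polyhedron

$$\mathcal P=\{z\in\mathbb R^M:\ |\mu_l'z|\le2k,\ l=1,\dots,N\}.$$

We claim that $E\operatorname{dist}(Z,\mathcal P)\le3\sqrt k$. If $N\le2k$, this holds because $\mathcal P$ contains a subspace of codimension at most $2k$.

If $N>2k$, let $Z^*$ be $Z$ with its first $k$ coordinates set to zero. Each $\mu_l'Z^*$ has variance at most $b_k^2$, so by (8),

$$P(|\mu_l'Z^*|>2k)\le\exp(-2k^2/b_k^2)\le k/N .$$

Šidák's inequality and then Gaussian concentration give

$$e^{-2k}\le(1-k/N)^N\le P(Z^*\in\mathcal P)\le\exp\{-[E\operatorname{dist}(Z^*,\mathcal P)]^2/2\}.$$

So $E\operatorname{dist}(Z^*,\mathcal P)\le2\sqrt k$. Since $E\|Z-Z^*\|\le\sqrt k$, the claim follows.

Write $\epsilon_i=p_i+g_i$, where $p_i$ is the point of $\mathcal P$ nearest to $\epsilon_i$. The claim, concentration, a union bound and $\log N\le k$ give $E\max_i\|g_i\|^4\le Ck^2$. For the configuration $x_i^*=\mu_i+g_i$,

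$$\|x_i^*-x_j^*\|^2-\check d_{ij}=\|g_i-g_j\|^2-2(\mu_i-\mu_j)'(p_i-p_j)-(\|\epsilon_i-\epsilon_j\|^2-2M).$$

The middle term is at most $16k$ in absolute value. By the chi-squared inequality and a union bound, the largest absolute value of the last term has root mean square at most $C(\sqrt{M\log N}+\log N)\le Ck$. Thus $E\Gamma^2\le Ck^2$. $\square$

Problem (9) is a semidefinite program in the Gram matrix of the $x_i$. The proof gives the same bound if the $x_i$ are confined to the span of the first $M$ basis vectors.

### 4.2 The Exact Constant

Let $\lambda>0$ be the unique solution of

$$\lambda=\sum_{k=1}^n(1-\lambda/b_k^2)_+,\tag{10}$$

and let $m$ be the number of positive terms in the sum. Then $\lambda\le m$.

**Theorem 4** *Let $\Sigma_i=I$, let $N\ge 2$, and let $\Theta$ be any ellipsoid (3).*

*(a) The linear smoother $x_{ik}=(1-\lambda/b_k^2)_+^{1/2}\,y_{ik}$ has excess error at most $2\lambda+2$.*

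*(b) Every curve-by-curve pre-smoother has excess error at least $2\lambda-12\lambda^{2/3}$.*

*(c) If $2\lambda^{-1/3}\le\eta\le1/2$ and $\log N\ge Cm/\eta$, then $\Delta_N\ge2\lambda(1-C\eta)$.*

Thus, as $\lambda\to\infty$, the smoother in (a) is asymptotically minimax among curve-by-curve methods. It is asymptotically minimax among all pre-smoothers if also $(\log N)/m\to\infty$.

**Proof of Theorem 4:** (a) Put $w_k=(1-\lambda/b_k^2)_+$. The bias is $2\lambda-\sum_k(1-w_k)\theta_k^2$, and

$$0\le\sum_k(1-w_k)\theta_k^2\le\lambda\sum_k\theta_k^2/b_k^2\le4\lambda.$$

The variance is $8\sum_kw_k^2(\theta_k^2+1)\le8d_{ij}+8\lambda$. So the risk is at most $8d_{ij}+(2\lambda+2)^2$.

(b) We may assume $\lambda\ge64$, and that the excess error $\Delta$ is finite. For $2\lambda^{-1/3}\le\eta\le1/2$, put

$$S=\sum_{k\le m}b_k^{-2},\qquad t=\frac{1-\eta}{S+\eta}.$$

Equation (10) says $\lambda=m/(1+S)$. Hence

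$$mt/(1+t)=(1-\eta)\lambda,\qquad tS\le1-\eta,\qquad t\le1/\eta.\tag{11}$$

Let $\mu\sim N(0,tI_m)$ in the first $m$ coordinates, with the others zero. Then $\sum_k\mu_k^2/b_k^2$ has mean at most $1-\eta$ and variance at most $2t^2S/\lambda\le2/(\eta\lambda)$. By Chebyshev's inequality, the symmetric convex set

$$K=\Theta\cap\{\|\mu\|^2\le2mt\}$$

has probability at least $1-2/(\eta^3\lambda)-2/m\ge1/2$. Let $\pi$ be the conditional law of $\mu$ given $K$. By the Cauchy-Schwarz inequality,

$$E_\pi\|\mu\|^2\ge mt-2t\sqrt m\ge(1-\eta)mt.\tag{12}$$

A normal law conditioned on a convex set obeys the Poincaré inequality of Brascamp and Lieb (1976). Applied to each component of a smooth Hilbert-valued $F$, it states that

$$\operatorname{Var}_\pi F:=E_\pi\|F-E_\pi F\|^2\le t\,E_\pi\sum_{k\le m}\|\partial_kF\|^2.\tag{13}$$

Condition on $U$. Let $F_i(\mu)=Ef_i(\mu+Z)$ and $V_i(\mu)=E\|f_i(\mu+Z)-F_i(\mu)\|^2$. For almost every $U$ these are finite for $\pi$-almost every $\mu$. By the usual properties of exponential families, they are then finite and smooth on the interior of $K$ in $\mathbb R^m$.

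Since $\partial_kF_i=E[Z_k\{f_i(\mu+Z)-F_i(\mu)\}]$, Bessel's inequality gives $\sum_k\|\partial_kF_i\|^2\le V_i$. By (13),

$$\operatorname{Var}_\pi F_i\le t\,E_\pi V_i .$$

(Chen, Chewi, Salim and Wibisono 2022 use an equivalent contraction to analyze a sampling algorithm.)

Let $D_\pm$ be the expected value of $\tilde d_{12}$ when $\mu_1=\mu\sim\pi$ and $\mu_2=\pm\mu$. Then

$$D_\pm=E_\pi\big[V_1(\mu)+V_2(\pm\mu)+\|F_1(\mu)-F_2(\pm\mu)\|^2\big].$$

By the symmetry of $\pi$,

$$D_--D_+=2E_\pi\langle F_1(\mu),F_2(\mu)-F_2(-\mu)\rangle\le2(\operatorname{Var}_\pi F_1+\operatorname{Var}_\pi F_2)\le2tD_+ .$$

Now average over $U$. By (4) and (12), $D_+\le\Delta$ and $D_-\ge4(1-\eta)mt-8\sqrt{mt}-\Delta$. Therefore

$$(2+2t)\Delta\ge4(1-\eta)mt-8\sqrt{mt}.$$

By (11), $\Delta\ge2(1-\eta)^2\lambda-4\sqrt\lambda\ge2\lambda(1-3\eta)$. Taking $\eta=2\lambda^{-1/3}$ proves (b). Part (c) is proved in Appendix B. $\square$

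## 5 Examples

We keep the white noise model of Section 4. If $\Theta=\mathbb R^n$, then

$$\psi_N\asymp\min\{n,\ N+\sqrt{n\log N}\}.$$

The observed dissimilarities have excess error $(4n^2+8n)^{1/2}$. So without a smoothness assumption, pre-smoothing can reduce the order of the excess error exactly when $N=o(n)$.

Next take $b_k^2=nk^{-2\alpha}$, which corresponds to a Sobolev ball of order $\alpha$ sampled on a regular grid in $[0,1]$. The maximum in (7) is found by balancing $nk^{-2\alpha}$ against $\sqrt{k\log N}$, and $k$ against $\{nk^{-2\alpha}\log_+(N/k)\}^{1/2}$. It never exceeds $n^{1/(2\alpha+1)}$. Table 1 gives the results, divided by $n$ to put them on the scale of squared $L_2$ distance.

Table 1: Order of the best excess error as $n\to\infty$, for fixed $\alpha>1/2$.

| Method | Number of curves | Excess error |
|---|---|---|
| Observed data | any | $1$ |
| Curve-by-curve | any | $n^{-2\alpha/(2\alpha+1)}$ |
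| Pooled | $\log N\ge n^{1/(2\alpha+1)}$ | $n^{-2\alpha/(2\alpha+1)}$ |
| Pooled | $\beta>\frac1{2\alpha+2}$ | $n^{-(2\alpha+1)/(2\alpha+2)}(\log n)^{1/(2\alpha+2)}$ |
| Pooled | $\frac1{4\alpha+1}<\beta\le\frac1{2\alpha+2}$ | $N/n$ |
| Pooled | $0<\beta\le\frac1{4\alpha+1}$ | $n^{-4\alpha/(4\alpha+1)}(\log n)^{2\alpha/(4\alpha+1)}$ |
| Estimator (5) | any | $n^{-4\alpha/(4\alpha+1)}$ |

NOTE: In the rows that mention $\beta$, $N\asymp n^\beta$ with $\beta$ fixed.

For $\alpha=1$ and $N=n$, ignoring logarithms, curve-by-curve smoothing achieves $n^{-2/3}$, pooled smoothing achieves $n^{-3/4}$, and estimator (5) achieves $n^{-4/5}$.

For every $\alpha>0$, replacing the sum in (10) by an integral gives

$$\lambda\sim\Big(\frac{2\alpha}{2\alpha+1}\Big)^{2\alpha/(2\alpha+1)}n^{1/(2\alpha+1)}.$$

Projection onto the first $M$ coordinates has bias ranging from $2M-4b_{M+1}^2$ to $2M$, so its best excess error is asymptotic to $2n^{1/(2\alpha+1)}$. This exceeds the curve-by-curve optimum by about 31% when $\alpha=1$ and 20% when $\alpha=2$.

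When $\alpha<1/2$, the term $\sqrt{8d_{ij}}\le\sqrt{32n}$ is negligible beside $\lambda$. Theorem 4 then gives the ordinary minimax risk of curve-by-curve methods, which is asymptotic to $4\lambda^2/n^2$ on the $L_2$ scale. No such method is uniformly $\sqrt n$-consistent for $d_{ij}/n$, although (5) with $M=n$ is.

## 6 Discussion

Smoothing does improve estimated dissimilarities when the signals are smooth, and Theorems 3 and 4 say by how much. The guarantee of HCB for arbitrary signals has a different source. It comes from treating each pair separately, and no set of smoothed curves can match it once $N\ge n+2$. An analyst who needs only a table of dissimilarities can use (5) and pay nothing for the number of curves. One who needs a Euclidean configuration must accept a worst-case error of order $\psi_N$.

The results have several limitations. They concern the estimation of dissimilarities and do not bound the error of a clustering, which may be unaffected by a bias common to all pairs. Theorem 2(a) excludes a fixed margin of improvement, but not a margin that tends to zero along some sequence of signals. Theorems 3 and 4 assume white Gaussian noise, a known variance and a known ellipsoid. The constants in Theorem 3 are far from sharp, and the configuration chosen in (9) is not designed to estimate the individual curves. We have not determined the exact constant for pooled methods when $N$ is of moderate size.

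## A Lower Bounds for Theorem 3

In both proofs we fix a pre-smoother with excess error $\Delta$. All signals are supported on the first $k$ coordinates, where $\Theta$ contains the ball of radius $b_k$. The other coordinates are pure noise and are absorbed into $U$.

**Proof of Lemma 2:** We hide in the data three curves, two of which appear to be opposites while each appears to equal the third.

We may assume $k\ge66$. Since $\Delta_N$ is nondecreasing, we may also assume $N\le e^{k/22}$, as this changes $\min\{k,\sqrt{k\log N}\}$ by a bounded factor. Put

$$t=\min\Big\{\frac12,\ \frac{b_k^2}{2k},\ \sqrt{\frac{\log N}{54k}}\Big\}.$$

Let $P_{ij}^\pm$ be the law of the data when the signals are independent $N(0,tI_k)$, except that $\mu_j=\pm\mu_i$. By the Chernoff bound, all squared signal norms lie in $[tk/2,2tk]$ with probability at least $1-2Ne^{-k/11}\ge0.9$. All signals then lie in $\Theta$.

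Given such signals, (4) and Chebyshev's inequality show that $|\tilde d_{ij}-d_{ij}|\le10(\sqrt{8d_{ij}}+\Delta)$ with probability at least $0.99$. Since $10\sqrt{8d}\le d/2+400$,

$$P_{ij}^+(\tilde d_{ij}\le10\Delta)\ge0.89,\qquad P_{ij}^-(\tilde d_{ij}\ge tk-400-10\Delta)\ge0.89.\tag{14}$$

For distinct $i,j,l$, define a centered normal law $Q_{ijl}$ for the data. The $k$ coordinates are independent, and in each of them $(y_i,y_j,y_l)$ has covariance

$$\begin{pmatrix}1+t&-t&t\\-t&1+t&t\\t&t&1+t\end{pmatrix}.$$

The eigenvalues are $1-t$, $1+2t$ and $1+2t$, so this is a valid covariance. The other curves are independent $N(0,(1+t)I_k)$. The squared multiple correlation of any one of the three variables on the other two is $r^2=2t^2/(1+t)\le1/3$.

Fix $i,j$ and average $Q_{ijl}$ over $l$. Its likelihood ratio with respect to $P_{ij}^-$ is the mean of $N-2$ terms. Given $(y_i,y_j)$, these are independent with mean 1. A normal integral shows that each has unconditional second moment

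$$(1-r^2)^{-k}\le e^{3t^2k}\le N^{1/18}.$$

By Bernoulli's inequality, the chi-squared divergence is at most

$$\frac{N^{1/18}-1}{N-2}\le\frac{N-1}{18(N-2)}\le\frac19 ,$$

so the total variation distance is at most $1/6$. In the same way, the average over $j$ is within $1/6$ of $P_{il}^+$, and the average over $i$ is within $1/6$ of $P_{jl}^+$.

Now draw $(i,j,l)$ uniformly and draw the data from $Q_{ijl}$. By (14), each of the events

$$\tilde d_{ij}\ge tk-400-10\Delta,\qquad\tilde d_{il}\le10\Delta,\qquad\tilde d_{jl}\le10\Delta$$

fails with probability at most $0.11+1/6<1/3$. So all three hold together with positive probability. The triangle inequality gives $\tilde d_{ij}\le2\tilde d_{il}+2\tilde d_{jl}$, and hence $tk\le400+50\Delta$. $\square$

**Proof of Lemma 3:** We surround two nearby curves with $N-2$ distant ones. The smoother may move the distant curves in response to $y_1$. To control this, we use weights whose products are again likelihood ratios of models covered by (4).

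Suppose $\Delta<\min(k,hB)/25$. Put $a=h/\sqrt k$ and $\tau=\tanh(a^2)\le h^2/k$. Let $s,s^*\in\{-1,1\}^k$ have independent coordinate pairs with probabilities proportional to $\exp(a^2s_rs_r^*)$, so that $Es_rs_r^*=\tau$. Let $y=a(s+s^*)+Z$.

The joint density of $(s,s^*,y)$ is proportional to $\exp\{a(s+s^*)'y-\|y\|^2/2\}$. Hence $y$ has density

$$q(y)\propto e^{-\|y\|^2/2}\prod_{r\le k}\cosh^2(ay_r).$$

Given $y$, the vectors $s$ and $s^*$ are independent, each with probability function $2^{-k}\ell(\cdot,y)$, where

$$\ell(s,y)=\prod_{r\le k}\frac{e^{as_ry_r}}{\cosh(ay_r)}.$$

Define a law $P_0$ as follows. Let $s_3,\dots,s_N$ be independent and uniform on $\{-1,1\}^k$. Put $\mu_i=Bs_i/\sqrt k$ for $i\ge3$ and $\mu_2=0$, and draw $y_1$ independently from $q$. Write $\ell_i=\ell(s_i,y_1)$. For distinct $i,j\ge3$, the formulas above show the following.

- Weighting $P_0$ by $\ell_i$ gives the model in which $\mu_1=a(s_i+s^*)$, with $(s_i,s^*)$ distributed as $(s,s^*)$.
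- Weighting by $\ell_i\ell_j$ gives the model in which $\mu_1=a(s_i+s_j)$, with $(s_i,s_j)$ distributed as $(s,s^*)$.
- Weighting by $\ell_i^2$ gives $(1+\tau)^k$ times the model in which $\mu_1=2as_i$. Here $(1+\tau)^k\le e^{h^2}$.

Each of these models, and $P_0$ itself, is a mixture of laws (1) with $\mu_2=0$, $\|\mu_1\|\le2h$ and all signal norms at most $B$.

Translate the output so that $x_2=0$. Then $2\langle x_i,x_j\rangle=\tilde d_{i2}+\tilde d_{j2}-\tilde d_{ij}$. By (4), for any such signals and all $i,j$,

$$|E\langle x_i,x_j\rangle-\mu_i'\mu_j|\le1.5\Delta+6B\le0.08\,hB.$$

Let $W=(N-2)^{-1}\sum_{i\ge3}\ell_ix_i$. Using the three weightings,

$$E_0\langle x_1,W\rangle\ge hB(1+\tau)-0.08\,hB\ge0.92\,hB,$$

$$E_0\|W\|^2\le B^2\tau+0.08\,hB+\frac{2B^2e^{h^2}}{N-2}\le\frac{2h^2B^2}{k}+0.08\,hB.$$

Also, by (4),

$$E_0\|x_1\|^2\le4h^2+\sqrt{32}\,h+\Delta\le5h^2+\Delta\le\min(0.24\,k,\ 2.54\,hB).$$

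The Cauchy-Schwarz inequality now gives

$$0.84\,h^2B^2\le E_0\|x_1\|^2\,E_0\|W\|^2\le(0.48+0.21)\,h^2B^2,$$

a contradiction. $\square$

## B Proof of Theorem 4(c)

Keep $t$ and $\pi$ from part (b), and put $\rho^2=2mt\le2m/\eta$. Coordinates beyond the first $m$ are absorbed into $U$. Let $P_0$ be the law of the data when all signals are zero. For $z\in\mathbb C^m$, with $z'$ the transpose without conjugation, put

$$\ell_z(y)=\exp(z'y-z'z/2),\qquad A(z)=N^{-1}\sum_i\ell_z(y_i).$$

Let $\mathcal G$ be the event that $|A(z)-1|\le\eta$ whenever $\|z\|\le\rho+1$.

We first show that $\mathcal G$ is very likely. Expanding in orthonormal Hermite polynomials gives

$$A(z)-1=\sum_{\nu\neq0}\xi_\nu z^\nu/\sqrt{\nu!},\qquad E_0\xi_\nu^2=1/N.$$

There are at most $2^{m+j}$ multi-indices of degree $j$, and $\sum_{|\nu|=j}|z^\nu|^2/\nu!=\|z\|^{2j}/j!$. Applying the Cauchy-Schwarz inequality within each degree and then across degrees,

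$$E_0\sup_{\|z\|\le\rho+1}|A(z)-1|\le\frac{2^{m/2}}{\sqrt N}\sum_{j\ge0}\frac{\{\sqrt2(\rho+1)\}^j}{\sqrt{j!}}\le\frac{2^{(m+1)/2}e^{2(\rho+1)^2}}{\sqrt N}.$$

For $i\ne j$ and $\|\mu\|\le\rho$, let $P_{ij\mu}$ be the model with $\mu_i=\mu$, $\mu_j=-\mu$ and all other signals zero. Its likelihood ratio with respect to $P_0$ has second moment $e^{2\|\mu\|^2}$. If $\log N\ge Cm/\eta$ with $C$ large enough, Markov's inequality therefore gives

$$P_{ij\mu}(\mathcal G^c)\le e^{\rho^2}P_0(\mathcal G^c)^{1/2}\le\eta,\qquad\text{and also } 1/N\le\eta.\tag{15}$$

Fix data in $\mathcal G$ and any output $x_1,\dots,x_N$. For real $\mu$ with $\|\mu\|\le\rho$, define

$$p_i(\mu)=\frac{\ell_\mu(y_i)}{NA(\mu)},\qquad F(\mu)=\sum_ip_i(\mu)x_i,\qquad V(\mu)=\sum_ip_i(\mu)\|x_i-F(\mu)\|^2.$$

Under the weights $p_i(\mu)$, the $y_i$ have covariance matrix $I+\nabla^2\log A(\mu)$. By Cauchy's estimate, the second derivative of $A$ in any real unit direction is at most $2\eta$. So this matrix is at most $\gamma I$, where $\gamma=(1+\eta)/(1-\eta)$.

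The derivative $\partial_kF$ is the weighted covariance of $y_{ik}$ and $x_i$. Hence $\sum_k\|\partial_kF\|^2\le\gamma V$, and (13) gives $\operatorname{Var}_\pi F\le\gamma tE_\pi V$. Define

$$H_\pm=E_\pi\Big[N^{-2}\sum_{i\ne j}\ell_\mu(y_i)\ell_{\pm\mu}(y_j)\tilde d_{ij}\Big].$$

The diagonal terms would vanish if included, so

$$H_\pm=E_\pi\Big[A(\mu)A(\pm\mu)\big\{V(\mu)+V(\pm\mu)+\|F(\mu)-F(\pm\mu)\|^2\big\}\Big].$$

Since $E_\pi\|F(\mu)-F(-\mu)\|^2\le4\operatorname{Var}_\pi F$, we conclude that

$$H_-\le\gamma^3(1+2t)H_+\quad\text{on }\mathcal G.\tag{16}$$

Now let the $x_i$ come from a pre-smoother with excess error $\Delta$. Each weight in $H_+$ is the likelihood ratio of a model with $d_{ij}=0$, so $E_0H_+\le\Delta$. For $H_-$ we use $\tilde d_{ij}1_{\mathcal G}\ge d_{ij}1_{\mathcal G}-|\tilde d_{ij}-d_{ij}|$. With (4), (12) and (15), this gives

$$E_0[H_-1_{\mathcal G}]\ge4(1-\eta)^3mt-8\sqrt{mt}-\Delta.$$

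Combining these bounds with (16),

$$\gamma^3(2+2t)\Delta\ge4(1-\eta)^3mt-8\sqrt{mt}.$$

By (11), $\gamma^3\Delta\ge2(1-\eta)^4\lambda-4\sqrt\lambda$. Since $4\sqrt\lambda\le2\eta\lambda$, it follows that $\Delta\ge2\lambda(1-C\eta)$. $\square$

## References

[1] Bickel, P. J., and Ritov, Y. (2003), "Nonparametric Estimators Which Can Be 'Plugged-In'," *The Annals of Statistics*, 31, 1033–1053.

[2] Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

[3] Brascamp, H. J., and Lieb, E. H. (1976), "On Extensions of the Brunn-Minkowski and Prékopa-Leindler Theorems, Including Inequalities for Log Concave Functions, and With an Application to the Diffusion Equation," *Journal of Functional Analysis*, 22, 366–389.

[4] Carroll, R. J., Delaigle, A., and Hall, P. (2013), "Unexpected Properties of Bandwidth Choice When Smoothing Discrete Data for Constructing a Functional Data Classifier," *The Annals of Statistics*, 41, 2739–2767.

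[5] Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022), "Improved Analysis for a Proximal Algorithm for Sampling," in *Proceedings of the 35th Conference on Learning Theory*.

[6] Donoho, D. L., and Nussbaum, M. (1990), "Minimax Quadratic Estimation of a Quadratic Functional," *Journal of Complexity*, 6, 290–323.

[7] Gluskin, E. D. (1989), "Extremal Properties of Orthogonal Parallelepipeds and Their Applications to the Geometry of Banach Spaces," *Mathematics of the USSR-Sbornik*, 64, 85–96.

[8] Goldstein, L., and Messer, K. (1992), "Optimal Plug-in Estimators for Nonparametric Functional Estimation," *The Annals of Statistics*, 20, 1306–1328.

[9] Hall, P., and Van Keilegom, I. (2007), "Two-Sample Tests in Functional Data Analysis Starting From Discrete Data," *Statistica Sinica*, 17, 1511–1531.

[10] Hitchcock, D. B., Booth, J. G., and Casella, G. (2007), "The Effect of Pre-smoothing Functional Data on Cluster Analysis," *Journal of Statistical Computation and Simulation*, 77, 1043–1055.

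[11] Hitchcock, D. B., Casella, G., and Booth, J. G. (2006), "Improved Estimation of Dissimilarities by Presmoothing Functional Data," *Journal of the American Statistical Association*, 101, 211–222.

[12] Laurent, B., and Massart, P. (2000), "Adaptive Estimation of a Quadratic Functional by Model Selection," *The Annals of Statistics*, 28, 1302–1338.

[13] Lehmann, E. L., and Casella, G. (1998), *Theory of Point Estimation* (2nd ed.), New York: Springer-Verlag.

[14] Li, K., Kluger, Y., and Landa, B. (2025), "Recovering the Euclidean Geometry of High-Dimensional Data Under Heterogeneous Noise," arXiv:2507.18520.

[15] Pinsker, M. S. (1980), "Optimal Filtering of Square-Integrable Signals in Gaussian Noise," *Problems of Information Transmission*, 16, 120–133.

[16] Šidák, Z. (1967), "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions," *Journal of the American Statistical Association*, 62, 626–633.

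[17] Stein, C. M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

[18] Zhang, L., Wahba, G., and Yuan, M. (2016), "Distance Shrinkage and Euclidean Embedding via Regularized Kernel Estimation," *Journal of the Royal Statistical Society, Series B*, 78, 849–867.
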